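# Bayesian Hellinger Density Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem for conditional density filtering assumes that the distribution targeted by the online sampler approaches the exact posterior. We construct a one-pass filter for which this is a conclusion, without assuming smoothness, identifiability or asymptotic normality. For every i.i.d. model of Hellinger dimension $D$ and every prior, the filter has expected total variation error at most $\varepsilon$ at all times $t$. For large $t$ it stores
$$O\Big(\big(\varepsilon^{-2}\log(1/\varepsilon)\big)^{D/2}\log t\Big)$$
bits, and we prove a worst-case lower bound of the same order. For any countable union of such models and any $\omega(t)\to\infty$, asymptotically exact posterior sampling is possible with $\omega(t)\log t$ bits. In general it is impossible with $O(\log t)$ bits. In bounded dimension, polylogarithmic memory gives almost sure convergence.

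## 1 Introduction

When data arrive in a stream, a Bayesian analysis must decide what to retain before it knows where the posterior will concentrate. Exponential families solve this problem through sufficient statistics. In other models, sequential Monte Carlo (Chopin, 2002), sequential MCMC (Yang and Dunson, 2013) and online Langevin methods (Lee, Mangoubi and Vishnoi, 2019) revisit old observations. Methods that discard the data include point-mass filters (Bucy and Senne, 1971), finite descriptions of the posterior (Kulhavý, 1990), streaming variational Bayes (Broderick et al., 2013) and polynomial approximate sufficient statistics (Huggins et al., 2017).

Qamar, Guhaniyogi and Dunson (2014) introduced conditional density filtering (C-DF), which builds surrogate statistics from the incoming data and running point estimates. Let $f_t$ be the stationary distribution of their kernel and $\pi_t$ the posterior. Their Theorem 6.3 concludes that the draws approach $\pi_t$ in total variation under three conditions:

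- (i) an ergodicity condition on the kernels;
- (ii) $d_{TV}(f_t,f_{t-1})\to0$;
- (iii) $d_{TV}(f_t,\pi_t)\to0$.

Condition (iii) carries the statistical content. For the C-DF target it already fails in a bivariate normal model (Section 3.1).

Later work establishes (iii) for Gaussian filters in regular models. Lee, Choi and Chae (2025) treat smooth concave log-likelihoods with growing mini-batches. Lee, Choi, Kim and Chae (2026) process single observations and obtain error of order $p\log^2t/\sqrt t$ in dimension $p$, plus the batch Bernstein–von Mises error. Both results need a nondegenerate Hessian and an approximately normal posterior. Ohn (2026) converts posterior tracking bounds into regret bounds. When the whole sample is available at once, Hayashi and Tan (2018) show that about $(p/2)\log t$ bits are approximately sufficient in regular families. Le Cam (1973, 1974) showed that a Hellinger dimension condition alone controls both estimation error and the information in additional observations.

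We show that a condition of Le Cam's type also suffices for one-pass posterior inference, and we determine the memory required. Our algorithm, Hellinger density filtering (H-DF), retains the C-DF idea of surrogate statistics built around running estimates. It improves the C-DF theorem in three ways.

1. Conditions (ii) and (iii) are proved for every prior, in a class that includes non-regular and non-identifiable models. Condition (i) can be avoided by sampling $f_t$ directly.
2. The error is bounded at every sample size.
3. The worst-case memory is optimal up to a constant factor, jointly in $t$ and $\varepsilon$.

To our knowledge, neither one-pass convergence in this generality nor the optimal memory was previously known.

Section 2 defines the filter and Section 3 gives examples. Section 4 states the upper and lower bounds, and Section 5 discusses their scope. Proofs are in Appendices A and B.

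## 2 Hellinger density filtering

Observations $X_1,X_2,\dots$, each of which may be a data shard, are i.i.d. with density $p_\theta$ with respect to a $\sigma$-finite measure $\nu$. The map $(\theta,x)\mapsto p_\theta(x)$ is measurable. For a prior $\Pi$ on $\Theta$, write
$$p_\theta^t=\prod_{s\le t}p_\theta(x_s),\qquad \bar p_t=\int p^t_\theta\,\Pi(d\theta),\qquad \pi_t(d\theta)=p_\theta^t\,\Pi(d\theta)/\bar p_t .$$
The symbols $P_\theta,E_\theta$ refer to a fixed parameter, and $P,E$ to the joint law with $\theta\sim\Pi$. We take $d_{TV}(\mu,\mu')=\sup_F|\mu(F)-\mu'(F)|$.

Let $h(\theta,\theta')=\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\|_2$, a pseudometric with closed balls $\mathcal B(\theta,R)$. Squared Hellinger distance is subadditive over products, so
$$\|p_\theta^n-p_{\theta'}^n\|_1\le2\sqrt n\,h(\theta,\theta').\tag{1}$$

**Definition.** The model has *Hellinger dimension at most $D>0$*, with constant $A$, if for all $0<r\le R$, any subset of a ball of radius $R$ whose points are more than $r$ apart has at most $A(R/r)^D$ elements.

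In this section the model has this property. Unless stated otherwise, $C$ denotes a constant depending only on $A$ and $D$. *Memory* is the number of bits carried from one observation to the next. Objects that do not depend on the data, such as the nets below, are part of the description of the filter.

### 2.1 Surrogate sufficient statistics

For each $j\in\mathbb Z$, fix an ordered maximal set $N_j\subset\Theta$ whose points are more than $2^{-j}$ apart. It is finite, and $\log|N_j|\le C(j+1)$ for $j\ge0$. Let $[\theta]_j$ be its first point within distance $2^{-j}$ of $\theta$.

*Epoch $k\ge0$* consists of the $3\cdot4^k$ times $4^k\le t<4^{k+1}$. Each epoch uses a pilot estimate, constructed in Appendix B.

**Lemma 2.1.** *There are estimators $z_k\in N_k$, with $z_0$ constant and $z_k$ computed in one pass over epoch $k-1$, such that*
$$P_\theta\{2^kh(z_k,\theta)>x\}\le Ce^{-x/272}\qquad\text{for all }\theta\in\Theta,\ x\ge0.$$
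*Computing $z_k$ takes at most $C(k+1)$ bits and $C$ density evaluations per observation.*

Fix an integer $b\ge4$. Put $\eta=2^{-b}$ and $\rho_k(\theta)=2^kh(z_k,\theta)$. In epoch $k$ the likelihood is recorded on the grid
$$S_k=\bigcup_{i=0}^b\Big(N_{k+b-2i}\cap\mathcal B(z_k,2^{i+1-k})\Big),$$
which becomes coarser away from $z_k$.

If $\rho_k(\theta)\le b^2$, let $i$ be the least nonnegative integer with $\rho_k(\theta)\le2^i$, and set $c_k(\theta)=[\theta]_{k+b-2i}$. Since $b^2\le2^b$, we have $i\le b$ and $c_k(\theta)\in S_k$. The dimension condition and the inequality $2^i\le1+2\rho_k(\theta)$ give
$$|S_k|\le A\sum_{i=0}^b2^{(b+1-i)D}\le C2^{bD},\qquad h(\theta,c_k(\theta))\le\eta2^{-k}\{1+2\rho_k(\theta)\}^2.\tag{2}$$

Likelihood ratios may be unbounded, so we round them as follows. Let $w=(w_u)_{u\in S}$ be a nonnegative vector with sum $w_+$, and let $0<\xi<1$. Set $R_\xi(w)_u=0$ if $w_+=0$ or $w_u/w_+<\xi/|S|$. Otherwise let $R_\xi(w)_u$ be the largest number $e^{-n\xi}$, $n\in\{0,1,\dots\}$, not exceeding $w_u/w_+$. The map $R_\xi$ is invariant under positive rescaling of $w$, and
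$$0\le w_u-w_+R_\xi(w)_u\le\xi w_u+\xi w_+/|S|.\tag{3}$$

**Definition.** Let $\xi_k=\eta^24^{-k}$. The *open table* at time $t$ in epoch $k$, and the *closed table* of that epoch, are the vectors indexed by $u\in S_k$ given by
$$V_{k,t}(u)=\prod_{s=4^k}^tR_{\xi_k}\big((p_v(X_s))_{v\in S_k}\big)_u,\qquad \bar V_k=R_{\eta^2}\big(V_{k,4^{k+1}-1}\big).$$
With $k_0=\max(k-2b,0)$, the *surrogate likelihood* is
$$W_t(\theta)=V_{k,t}(c_k(\theta))\prod_{j=k_0}^{k-1}\bar V_j(c_j(\theta))$$
if $\rho_j(\theta)\le b^2$ for all $k_0\le j\le k$. Otherwise $W_t(\theta)=0$.

### 2.2 The H-DF algorithm

At time $t$ in epoch $k$, the filter takes four steps.

1. Use $X_t$ to update the open table and the computation of $z_{k+1}$. Discard $X_t$.
2. Report $f_t(d\theta)\propto W_t(\theta)\Pi(d\theta)$, with $f_t=\Pi$ if the normalizer vanishes.
3. Draw from $f_t$, directly or through a Markov kernel that leaves it invariant.
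4. If the epoch has ended, close its table. Delete the table and pilot of epoch $k-2b$, if present.

The stored state is a deterministic function of the data and does not involve the prior. Since $W_t$ takes finitely many values, $f_t$ is a finite mixture of restrictions of $\Pi$. A direct draw selects a cell and then samples the prior within it.

## 3 Illustrating examples

### 3.1 A motivating example

By Lemma 6.2 of Qamar et al. (2014), the C-DF target is a product measure over the parameter blocks. No such target satisfies (iii) in general.

**Lemma 3.1.** *Let $X_s\sim N_2(\theta,\Sigma)$ and $\Pi=N_2(0,\Sigma)$, where $\Sigma$ is positive definite with correlation $\varrho$. For every $t$, every data set and every product measure $f$ on $\mathbb R\times\mathbb R$,*
$$d_{TV}(f,\pi_t)\ge|\arcsin\varrho|/(6\pi).$$

Their Lemma 6.4, which offers sufficient conditions for (iii), does not apply here. It requires $\sqrt t\,p^t_{\theta_0}$ to stay bounded away from zero and infinity, whereas $\log p^t_{\theta_0}$ is a nondegenerate random walk. Removing assumption (iii) therefore requires a different target.

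### 3.2 Non-regular and singular models

If $\Theta\subset\mathbb R^p$ and $h(\theta,\theta')\asymp|\theta-\theta'|^\beta$, a volume comparison shows that the Hellinger dimension is at most $p/\beta$. Laplace location on a bounded interval has $\beta=1$. The family $U(0,\theta)$, $\theta\in[1,2]$, has $\beta=1/2$. So does the threshold regression $y\sim N(1\{x\le\theta\},1)$ with $x\sim U(0,1)$ and $\theta\in[0,1]$.

Analytic models qualify whatever their singularities.

**Lemma 3.2.** *Let $O\subset\mathbb R^p$ be open. Suppose $\theta\mapsto\int g\sqrt{p_\theta}\,d\nu$ is real analytic on $O$ for every $g\in L^2(\nu)$. Then every compact subset of $O$ has Hellinger dimension at most $p$.*

The hypothesis holds when $\sqrt{p_\theta(x)}$ extends holomorphically in $\theta$ near each point, with a square-integrable envelope. Examples include Gaussian factor models. With bounded covariates of fixed distribution, they also include probit regression, Gaussian regression with a tanh network, and the non-identifiable compressed regression $y\sim N(x'\Phi'\beta,\sigma^2)$ of Qamar et al. (2014).

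Finally, consider location mixtures of at most $J$ standard normals with means in a fixed ball. Here $h$ is comparable to the Euclidean distance between the moments of order at most $2J-1$ of the mixing distributions (Doss et al., 2023). Mixtures with an unknown number of components thus form a countable union of models of finite Hellinger dimension.

## 4 Convergence behavior of the filter

### 4.1 Finite sample error bound

Suppose the model has Hellinger dimension at most $D$. The basic result is an approximate Neyman factorization. For a bounded stopping time $\tau$ and functions $u_t(x_1,\dots,x_t)$, write
$$\|u_t\|_\tau=\sum_t\int_{\{\tau=t\}}|u_t|\,d\nu^t.$$

**Lemma 4.1.** *There are nonnegative functions $g_t(x_1,\dots,x_t)$, free of $\theta$, such that for every $\theta$ and every stopping time $\tau$ with values in a single epoch,*
$$\|p_\theta^t-g_tW_t(\theta)\|_\tau\le C2^{-b}\sqrt b.$$

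**Theorem 4.2.** *For every prior and every $t\ge1$,*
$$E\,d_{TV}(f_t,\pi_t)\le C2^{-b}\sqrt b .$$
*The filter uses at most $C2^{bD}(\log t+b^2)$ bits and $C2^{bD}$ density evaluations per observation. In particular, error at most $\varepsilon\in(0,1/2)$ is attained at all times with memory*
$$C\big(\varepsilon^{-2}\log(1/\varepsilon)\big)^{D/2}\big(\log t+\log^2(1/\varepsilon)\big).$$

### 4.2 Main convergence result

Now let $\Theta$ be the increasing union of nonempty measurable sets $\Theta_l$, each of finite Hellinger dimension. A *schedule* is a pair of nondecreasing sequences $(l_k,b_k)$. During epoch $k$ we report the output of a copy of H-DF built on $\Theta_{l_k}$ with $b=b_k$, setting $W_t=0$ outside $\Theta_{l_k}$. The memory bounds below count all copies in progress.

Given the data, let the draws have law $\mu_t=\mu_{t-1}K_t$. Here $\mu_0$ is arbitrary, and for some constants $\alpha_t$ the kernels satisfy
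$$d_{TV}(\mu K_t,f_t)\le\alpha_t\,d_{TV}(\mu,f_t)\quad\text{for all }\mu.\tag{4}$$
This is the form in which condition (i) enters the proof of Qamar et al. (2014), with $K_t$ a power of their kernel. Direct sampling has $\alpha_t=0$.

Call $\theta_0$ a *$\kappa$-point* if $\pi_t(\Theta_l)\to1$ $P_{\theta_0}$-almost surely for some $l$, and if for some $C_0$,
$$\Pi(\mathcal B(\theta_0,R))\le C_0(R/r)^\kappa\,\Pi(\mathcal B(\theta_0,r))\qquad(0<r\le R).\tag{5}$$

**Theorem 4.3.**

*(a) For any $\omega(t)\to\infty$, there is a schedule using at most $\omega(t)\log t$ bits for large $t$ such that, for every prior,*
$$E\,d_{TV}(f_t,\pi_t)\to0\qquad\text{and}\qquad E\,d_{TV}(f_t,f_{t-1})\to0 .$$
*If $\sup_t\alpha_t<1$, then $E\,d_{TV}(\mu_t,\pi_t)\to0$. Moreover, $d_{TV}(f_t,\pi_t)\to0$ in $P_{\theta_0}$-probability at every $\kappa$-point, for every $\kappa\ge0$.*

*(b) Suppose all $\Theta_l$ have dimension at most $D$, with constants that may depend on $l$, and let $a>1$. There is a schedule using at most $(\log t)^{1+aD+o(1)}$ bits such that, for every prior,*
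$$d_{TV}(f_t,\pi_t)\to0\qquad P_{\theta_0}\text{-almost surely}$$
*for $\Pi$-almost every $\theta_0$, and for every $\kappa$-point with $\kappa<a-1$. If $\alpha_t\to0$, the same holds with $\mu_t$ in place of $f_t$.*

**Remark.** The first requirement on a $\kappa$-point is automatic when $\Theta_1=\Theta$. If $h\asymp|\theta-\theta'|^\beta$ on $\Theta\subset\mathbb R^p$, then (5) holds with $\kappa=p/\beta$ at every interior point where the prior has a positive continuous density.

### 4.3 Optimality of the memory requirement

A *$B$-bit filter* has a random seed $\zeta$, independent of the parameter and the data, and states $M_0=F_0(\zeta)$ and $M_s=F_s(M_{s-1},X_s,\zeta)$, $s\le t$. Each state lies in a set of at most $2^B$ elements. The filter reports a probability measure $f_t$ determined by $(M_t,\zeta)$. All these maps are arbitrary measurable maps and may depend on the prior and on $t$. The seed is not charged to memory.

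**Theorem 4.4.** *For every $D>0$ there are a model of Hellinger dimension at most $D$, a prior, and constants $c,\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$ and $t\ge\varepsilon^{-4}$, every $B$-bit filter with $E\,d_{TV}(f_t,\pi_t)\le\varepsilon$ satisfies*
$$B\ge c\,\big(\varepsilon^{-2}\log(1/\varepsilon)\big)^{D/2}\log t .$$

**Remark.** Theorems 4.2 and 4.4 agree up to a constant factor once $\log t\ge\log^2(1/\varepsilon)$. The model in Theorem 4.4 does not depend on $t$ or $\varepsilon$. In that model, no filter with $O(\log t)$ bits satisfies (iii) in mean, so the factor $\omega(t)$ in Theorem 4.3(a) cannot be removed.

## 5 Summary and future work

Finite Hellinger dimension suffices for asymptotically exact Bayesian inference in one pass, and it determines the worst-case memory.

The results concern storage and likelihood evaluations for correctly specified i.i.d. models. We do not bound the cost of constructing the nets or sampling the prior on a cell. The exponential dependence on $D$ is unavoidable in the worst case, but Gaussian filters remain much cheaper in regular models. The lower bound concerns the reported distribution $f_t$, as in condition (iii). It does not address a single draw whose law is averaged over the filter's own randomness. Dependent data and growing parameter spaces remain to be treated.

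## Appendix

### A Proofs

#### A.1 The examples

*Proof of Lemma 3.1.* The posterior is normal with correlation $\varrho$. Let $F_i$ be the event that $\theta_i$ exceeds its posterior mean. Then $\pi_t(F_i)=1/2$ and $\pi_t(F_1\cap F_2)=1/4+\arcsin(\varrho)/(2\pi)$. With $\delta=d_{TV}(f,\pi_t)$, we have $|f(F_1)f(F_2)-1/4|\le\delta+\delta^2\le2\delta$. Hence $|\arcsin\varrho|/(2\pi)\le3\delta$. ∎

*Proof of Lemma 3.2.* The use of ideals is familiar from singular learning theory (Watanabe, 2009), and the counting argument is of the kind in Yomdin and Comte (2004). Enlarge the compact set to a finite union $K\subset O$ of closed cubes. For $w=(\theta,\theta')$, put $F_g(w)=\langle g,\sqrt{p_\theta}-\sqrt{p_{\theta'}}\rangle$.

Fix $w_0\in K^2$. The ring of real analytic germs at $w_0$ is Noetherian, so finitely many $F_{g_i}$ generate the ideal generated by all the $F_g$. Therefore the closed, convex, symmetric sets
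$$\Big\{g:\ |F_g(w)|\le n\sum_i|F_{g_i}(w)|\ \text{ for all }w\in O^2\text{ with }|w-w_0|<1/n\Big\},\qquad n\ge1,$$
cover $L^2(\nu)$. By Baire's theorem, one of them contains a ball about zero. Taking the supremum over that ball bounds $h(\theta,\theta')$ by a multiple of $\sum_i|F_{g_i}(w)|$ near $w_0$.

Cover $K^2$ by finitely many such neighborhoods and pool their functions $g_i$. The resulting analytic map $\Phi(\theta)=(\langle g_i,\sqrt{p_\theta}\rangle)_{i\le m}$ satisfies $h(\theta,\theta')\asymp|\Phi(\theta)-\Phi(\theta')|$ on $K$. The reverse inequality here is Cauchy–Schwarz.

The set $S=\Phi(K)\subset\mathbb R^m$ is compact and subanalytic. By Gabrielov's (1968) uniform finiteness theorem, the number of connected components of $S\cap Q\cap L$ is bounded uniformly over closed Euclidean balls $Q$ and affine subspaces $L$. Every projection of $S$ onto $p+1$ coordinates is Lebesgue null. We can thus translate a cubical grid of mesh $r$ so that $S$ misses all grid flats of codimension greater than $p$.

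Let $Q$ have radius $R\ge r$. For each grid cube meeting $S\cap Q$, choose a face of least dimension that meets it, allowing the cube itself. This face spans a flat $L$ of codimension $i\le p$. Its relative boundary misses $S\cap Q$, so its relative interior contains a whole component of $S\cap Q\cap L$. Only $O((R/r)^i)$ grid flats of codimension $i$ meet $Q$, and each face belongs to at most $2^m$ cubes. Hence $O((R/r)^p)$ cubes cover $S\cap Q$. Taking the mesh to be a small multiple of the separation gives the required packing bound. ∎

#### A.2 The finite sample bound

A *subdensity* is a nonnegative function with integral at most one. For a density $p$ and a subdensity $q$, put $\delta(p,q)=1-\int\sqrt{pq}$. If $q\le q'$ for a density $q'$, then $(\sqrt{q'}-\sqrt q)^2\le q'-q$, and so
$$\delta(p,q)=\tfrac12\|\sqrt p-\sqrt q\|_2^2+\tfrac12\Big(1-\int q\Big)\le\|\sqrt p-\sqrt{q'}\|_2^2+\tfrac32\Big(1-\int q\Big).\tag{6}$$
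The next lemma is a version for subdensities of the Hellinger process bound of Kabanov, Liptser and Shiryaev (1986).

**Lemma A.1.** *Let $p=\prod_{i\le n}p_i$ and $q=\prod_{i\le n}q_i$. Here $p_i$ is a conditional density and $q_i$ a conditional subdensity of the $i$th block of variables given the earlier blocks. With $\bar\delta=E_p\sum_i\delta(p_i,q_i)$, we have $\|p-q\|_1\le8\sqrt{\bar\delta}$.*

*Proof.* Let $Y_0=1$ and $Y_i=\prod_{j\le i}\sqrt{q_j/p_j}$. Let $\sigma$ be the first $i$ with $Y_i>2$, or $n$ if there is none. Under $p$, the process $Y_i^2$ is a supermartingale, and
$$1-E_pY_\sigma=E_p\sum_{i\le\sigma}Y_{i-1}\delta(p_i,q_i)\le2\bar\delta .$$
Hence $E_p(1-Y_\sigma)^2\le4\bar\delta$. Whether $\sigma=n$ or $\sigma<n$, we have $(1-Y_n^2)_+\le2|1-Y_\sigma|$. Thus $\int(p-q)_+\le4\sqrt{\bar\delta}$. Finally, $\int(q-p)_+\le\int(p-q)_+$ because $\int q\le1$. ∎

*Proof of Lemma 4.1.* Let $\tau$ take values in epoch $k$. Call the first $s_0=4^{k_0}-1$ observations *old*.

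*Step 1: the tables define subdensities.* Given $z_j$, define for $u\in S_j$
$$\tilde p_{j,u}(x)=\Big(\sum_{v\in S_j}p_v(x)\Big)R_{\xi_j}\big((p_v(x))_{v\in S_j}\big)_u .$$
By (3), $\tilde p_{j,u}\le p_u$ and $\int\tilde p_{j,u}\ge1-2\xi_j$.

For a complete epoch $j$, let $w_{j,u}=\prod_s\tilde p_{j,u}(x_s)$, the product being over that epoch, and let $w_{j,+}=\sum_uw_{j,u}$. By scale invariance,
$$\tilde w_{j,u}:=w_{j,+}R_{\eta^2}(w_j)_u=w_{j,+}\bar V_j(u).$$
Applying (3) again gives $\tilde w_{j,u}\le\prod_sp_u(x_s)$ and $\int\tilde w_{j,u}\ge1-6\cdot4^j\xi_j-2\eta^2=1-8\eta^2$.

*Step 2: replacing the recent likelihood.* Apply Lemma A.1 to the data through the end of epoch $k$, with $p$ their density under $\theta$. Choose the blocks and the factors of $q$ as follows.

- The old observations form one block, with factor $p_\theta^{s_0}$.
- Each epoch $k_0\le j<k$ forms one block. Its factor is $\tilde w_{j,c_j(\theta)}$ if $\rho_j(\theta)\le b^2$, and zero otherwise.
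- Each observation $s$ of epoch $k$ forms one block. If $\rho_k(\theta)\le b^2$, its factor is $\tilde p_{k,c_k(\theta)}$ for $s\le\tau$ and $p_\theta$ for $s>\tau$. Otherwise the first factor is zero and the others are $p_\theta$.

Each choice is determined by earlier blocks. By (2) and (6), epoch $j\in\{k_0,\dots,k\}$ contributes at most
$$3\eta^2\{1+2\rho_j(\theta)\}^4+12\eta^2+1\{\rho_j(\theta)>b^2\}$$
to $\sum_i\delta(p_i,q_i)$. By Lemma 2.1, this has expectation at most $C\eta^2$. There are at most $2b+1$ such epochs. Integrating out the observations after $\tau$ gives
$$\|p_\theta^t-p_\theta^{s_0}G_tW_t(\theta)\|_\tau\le C\eta\sqrt b,\qquad G_t=\prod_{j=k_0}^{k-1}w_{j,+}\prod_{s=4^k}^t\sum_{v\in S_k}p_v(x_s).\tag{7}$$
The factor $G_t$ is free of $\theta$. For each fixed value of the old data, the construction also shows that
$$\sum_t\int_{\{\tau=t\}}G_tW_t(\theta)\,d\nu^{t-s_0}\le1.\tag{8}$$

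*Step 3: removing the old likelihood.* As in Le Cam (1974), we replace the parameter in the discarded observations by an estimate. Set $g_t=p_{z_k}^{s_0}G_t$. Since $z_k$ depends on later data, we sum over its possible values.

If $W_t(\theta)\ne0$, then $z_k$ belongs to the deterministic set $Z=N_k\cap\mathcal B(\theta,b^22^{-k})$, which has at most $Ab^{2D}$ elements. Also $\sqrt{s_0}\le2^{k-2b}$. By (8) and (1),
$$\|(p_\theta^{s_0}-p_{z_k}^{s_0})G_tW_t(\theta)\|_\tau\le\sum_{z\in Z}\|p_\theta^{s_0}-p_z^{s_0}\|_1\le2Ab^{2D+2}\eta^2\le C\eta .$$
Adding this to (7) proves the lemma. ∎

*Proof of Theorem 4.2.* Let $u,w\ge0$ be $\Pi$-integrable, with $\int u\,d\Pi>0$. The probability measures proportional to $u\Pi$ and $w\Pi$ have total variation distance at most
$$\int|u-w|\,d\Pi\Big/\int u\,d\Pi.\tag{9}$$
If $\int w\,d\Pi=0$, this ratio is one and bounds the distance to any probability measure. Take $u=p_\theta^t$ and $w=g_tW_t(\theta)$, and integrate against $\bar p_t$. Fubini's theorem and Lemma 4.1 with $\tau=t$ give the error bound.

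A table entry is stored as its integer exponent, or as a symbol for zero. In the open table, the exponent is at most $3\cdot4^k\{1+\xi_k^{-1}\log(|S_k|/\xi_k)\}$, which takes $C(k+b)$ bits. In each of the at most $2b$ closed tables, it is at most $1+\eta^{-2}\log(|S_j|/\eta^2)$, which takes $Cb$ bits. The stored pilots, the pilot in progress and the clock take $Cb(k+1)$ bits. By (2), the total is at most $C2^{bD}(k+b^2)$.

The number of density evaluations is at most $|S_k|+C$. For the last assertion, take the least $b\ge4$ for which the error bound is at most $\varepsilon$. ∎

#### A.3 The main convergence result

*Proof of Theorem 4.3.* Let $D_l$ bound the dimension of $\Theta_l$. Let $C_l\ge1$ bound its constants in Lemma 2.1, Lemma 4.1 and Theorem 4.2. We may take both sequences nondecreasing.

*Step 1: the schedules.* The copy that reports in epoch $j$ needs no data before epoch $j-2b_j-1$. Suppose $b_j=o(j)$. For large $k$, at most $2b_{2k}+2$ copies are then active in epoch $k$, all with $j\le2k$. Their total memory is
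$$O\big(b_{2k}\,C_{l_{2k}}\,2^{b_{2k}D_{l_{2k}}}(k+b_{2k}^2)\big).\tag{10}$$

For (a), take $b_k=4+l_k+\lceil C_{l_k}\rceil$. Let $l_k\to\infty$ so slowly that $b_k=o(k)$ and (10) is eventually at most $\omega(t)\log t$ throughout epoch $k$.

For (b), take $D_l=D$ and $b_k=4+\lceil a\log_2(k+1)\rceil$. Let $l_k\to\infty$ so slowly that eventually $C_{l_k}\le b_k$. Then (10) is at most $k^{1+aD+o(1)}$.

In both cases, for large $k$,
$$\varepsilon_k:=C_{l_k}2^{-b_k}\sqrt{b_k}\le b_k^{3/2}2^{-b_k}.$$

*Step 2: convergence under the joint law.* For $t$ in epoch $k$, (9) gives
$$d_{TV}(f_t,\pi_t)\le\pi_t(\Theta\setminus\Theta_{l_k})+e_t,\qquad e_t=\frac1{\bar p_t}\int_{\Theta_{l_k}}|p_\theta^t-g_tW_t(\theta)|\,\Pi(d\theta).\tag{11}$$
The right side has expectation at most $\Pi(\Theta\setminus\Theta_{l_k})+\varepsilon_k$, which tends to zero.

For fixed $l$, the bounded martingale $\pi_t(\Theta\setminus\Theta_l)$ converges to a limit with mean $\Pi(\Theta\setminus\Theta_l)$. The upper limit of the first term in (11) is at most each of these limits, so it is zero almost surely.

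Fix $\lambda>0$. Let $\tau$ be the first time in epoch $k$ with $e_t>\lambda$, or the last time of the epoch if there is none. Lemma 4.1 gives $Ee_\tau\le\varepsilon_k$. Hence $e_t>\lambda$ somewhere in the epoch with probability at most $\varepsilon_k/\lambda$. In case (b) these probabilities are summable. Borel–Cantelli and Fubini's theorem give almost sure convergence for $\Pi$-almost every $\theta_0$.

*Step 3: convergence at a $\kappa$-point.* The first term of (11) tends to zero by assumption. Take $k$ large enough that $\theta_0\in\Theta_{l_k}$ and $\varepsilon_k<1$. Keep $\tau$ as in Step 2, and put
$$U=b_k^2,\qquad \gamma=\varepsilon_k^{1/(\kappa+1)},\qquad Q=\mathcal B(\theta_0,\gamma2^{-k}),\qquad F=\{\rho_k(\theta_0)\le U\}.$$

We first bound the numerator of $e_\tau$. If $h(\theta,\theta_0)\le2U2^{-k}$, we use $\|1_F(p_\theta^t-g_tW_t(\theta))\|_\tau\le\varepsilon_k$. Otherwise $2^iU<2^kh(\theta,\theta_0)\le2^{i+1}U$ for some $i\ge1$. On $F$ we then have $\rho_k(\theta)>2^{i-1}U\ge U$, so $W_t(\theta)=0$. The norm equals $P_\theta(F)$, which is at most $C_{l_k}e^{-2^{i-1}U/272}$ by Lemma 2.1.

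Sum over these shells using (5), as in Ghosal, Ghosh and van der Vaart (2000). With $C'$ depending only on $C_0$ and $\kappa$, this gives
$$E_{\theta_0}\big[1_F\,e_\tau\,\bar p_\tau/p_{\theta_0}^\tau\big]\le C'(U/\gamma)^\kappa\varepsilon_k\,\Pi(Q)=C'U^\kappa\gamma\,\Pi(Q).$$

For the denominator, note that $\Pi(Q)>0$ by (5). For $\theta\in Q$, (1) and $\tau<4^{k+1}$ give $E_{\theta_0}(1-p_\theta^\tau/p_{\theta_0}^\tau)_+\le2\gamma$. Averaging over $Q$ and applying Markov's inequality shows that $\bar p_\tau/p_{\theta_0}^\tau\ge\Pi(Q)/2$ with probability at least $1-4\gamma$. Consequently,
$$P_{\theta_0}(e_\tau>\lambda)\le C_{l_k}e^{-U/272}+4\gamma+2C'U^\kappa\gamma/\lambda .$$
This tends to zero under both schedules. In case (b) it is at most $k^{-a/(\kappa+1)+o(1)}$, which is summable when $\kappa<a-1$.

*Step 4: condition (ii) and the draws.* Fix $l$, let $t$ be in epoch $k$, and let $z_k$ be the pilot for $\Theta_l$. It depends only on data before time $t$. Apply (9) with $u=p_\theta^t$ and $w=p_\theta^{t-1}p_{z_k}(X_t)$. By (1) and Lemma 2.1,
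$$E\,d_{TV}(\pi_t,\pi_{t-1})\le\int E_\theta\|p_\theta-p_{z_k}\|_1\,\Pi(d\theta)\le544\,C_l2^{-k}+2\Pi(\Theta\setminus\Theta_l).$$
Let $t\to\infty$ and then $l\to\infty$. Together with Step 2, this gives $E\,d_{TV}(f_t,f_{t-1})\to0$.

The last argument is that of Yang and Dunson (2013) and Qamar et al. (2014). By (4), $x_t=E\,d_{TV}(\mu_t,f_t)$ satisfies
$$x_t\le\alpha_t\{x_{t-1}+E\,d_{TV}(f_{t-1},f_t)\}.$$
Thus $x_t\to0$ if $\sup_t\alpha_t<1$, which completes (a). For (b), use $d_{TV}(\mu_t,f_t)\le\alpha_t$. ∎

#### A.4 The lower bound

We first show that a small memory cannot track many sums. Lemma A.2 is a Gaussian analogue of the coin problem bounds of Braverman, Garg and Woodruff (2020). The idea of adding information over geometric time scales is theirs.

Let $G_1,\dots,G_n$ be independent standard normal vectors, independent of $M_0$. Let $M_s=F_s(M_{s-1},G_s)$, where every state, including $M_0$, takes at most $2^B$ values. Suppose $Z_0$ is a function of $M_0$ and $Z_s-Z_{s-1}$ is a linear function of $G_s$. Put $Y_s=E[Z_s\mid M_s]$ and $\lambda_s=E|Z_s-Y_s|^2$.

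The residual $Z_s-Y_s$ has conditional mean zero given $(M_s,G_{s+1},\dots,G_n)$. Hence, for $s<s'$,
$$Y_{s'}=E[Y_s+Z_{s'}-Z_s\mid M_{s'}],\qquad \lambda_{s'}-\lambda_s=E|Y_s+Z_{s'}-Z_s-Y_{s'}|^2.\tag{12}$$

When the $G_s$ share a finite index set, call coordinate $v$ *tracked* if for some real function $y$,
$$E\operatorname{Var}\Big(y(M_0)+\sum_{s\le n}G_{s,v}\,\Big|\,M_n\Big)<n/32 .$$

**Lemma A.2.** *For $n\ge8$, at most $9B/\lfloor\log_4(n/2)\rfloor$ coordinates are tracked.*

*Proof.* Restrict all vectors to the $m\ge1$ tracked coordinates. Let $Z_s=Z_0+G_1+\dots+G_s$, where $Z_0$ collects the functions $y(M_0)$. Then $\lambda_0=0$, the sequence $\lambda_s$ is nondecreasing, and $\lambda_n\le mn/32$.

Take an integer $i\in(n/2,n]$ and $u\in\{4,16,64,\dots\}$ with $u\le n/2$. The vector $T=\sum_{s=i-u+1}^{i-u/4}G_s$ has law $N(0,\tfrac{3u}4I_m)$ and is independent of $M_{i-u}$. By (12),
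$$E|T-(Y_i-Y_{i-u})|^2\le mu/2+2(\lambda_i-\lambda_{i-u}).$$
The Gaussian maximum entropy bound and $\log(1/x)\ge1-x$ give
$$I(T;M_i\mid M_{i-u})\ge\frac m2\log\frac{3mu/4}{mu/2+2(\lambda_i-\lambda_{i-u})}\ge\frac m6-\frac{4(\lambda_i-\lambda_{i-u})}{3u}.$$
The average of $\lambda_i-\lambda_{i-u}$ over $i$ is at most $2u\lambda_n/n\le um/16$. So this information is at least $m/12$ on average over $i$.

On the other hand, the Markov property gives
$$I(T;M_i\mid M_{i-u})\le I(M_{i-u/4};M_i\mid M_{i-u})=I(M_{i-u/4};M_i)-I(M_{i-u};M_i).$$
For each $i$, the sum over $u$ telescopes to at most $B\log2$. Therefore $m\lfloor\log_4(n/2)\rfloor\le12B\log2\le9B$. ∎

*Proof of Theorem 4.4.* Constants in this proof depend only on $D$.

*Step 1: the model.* Let $\Theta=\{-1,1\}^{\mathbb N}$ with the uniform prior. Write $\theta|j$ for the first $j$ signs, and put $a_j=2^{-j/D}$. An observation has one coordinate for each nonempty finite sign string. The coordinates are independent normal variables of variance one, with mean vector
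$$m_\theta=\sum_{j\ge1}a_j\,\mathbf e_{\theta|j},$$
where $\mathbf e_v$ is the unit vector of coordinate $v$. These laws have positive densities with respect to the standard Gaussian product measure.

If the longest common prefix of $\theta$ and $\theta'$ has length $i$, then
$$|m_\theta-m_{\theta'}|=c_Da_i,\qquad c_D^2=2/(4^{1/D}-1).$$
Since $h^2=2\{1-\exp(-|m_\theta-m_{\theta'}|^2/8)\}$, we have $h\asymp2^{-i/D}$. Counting prefixes shows that the Hellinger dimension is at most $D$.

*Step 2: the scales.* Let $\Gamma$ be a large constant, fixed at the end. Let $r$ be the largest integer with $r4^{-r/D}\ge\Gamma\varepsilon^2$. As $\varepsilon\to0$,
$$2^r\asymp\big(\varepsilon^{-2}\log(1/\varepsilon)\big)^{D/2}.$$
It suffices to rule out $B\le c_12^r\log t$ for a small constant $c_1$, so assume this inequality. Take $\varepsilon_0$ small enough that $r\ge\max(4,4D)$ and $2^{r/D}\le\varepsilon^{-2}$.

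Put $L=\lfloor r/(2D)\rfloor$ and $t_k=\lfloor t4^{-k}\rfloor$. For $0\le k<L$, let $I_k$ be the set of times in $(t_{k+1},t_k]$, and define
$$n_k=|I_k|,\qquad i_k=\big\lceil D\log_2(2c_D2^{-k}\sqrt t)\big\rceil,\qquad j_k=i_k+r .$$
We have $t4^{-k}\ge t\varepsilon^2\ge\sqrt t$. For small $\varepsilon_0$, it follows that $i_k\ge1$ and $n_k\ge t4^{-k}/2$. Since $i_0-i_k<kD+1$, we also have
$$i_k\le i_0<j_k,\qquad 2^{-1-1/D}\le c_Da_{i_k}2^{-k}\sqrt t\le\tfrac12 .\tag{13}$$
Thus, with $c_2>0$ independent of $\Gamma$,
$$\sigma^2:=\sum_{k<L}a_{j_k}^2n_k\ge c_2\,r4^{-r/D}\ge c_2\Gamma\varepsilon^2.\tag{14}$$

Draw $\theta$ uniformly subject to $\theta_{i_0+1}=1$. Let $\theta'$ share its first $i_0$ signs, have $\theta'_{i_0+1}=-1$, and have independent uniform signs thereafter. Generate the data from $P_\theta$.

Call $X_{s,v}$ *hidden* if, for some $k<L$, we have $s\in I_k$, the string $v$ has length $j_k$, and $v_{i_0+1}=-1$. Let $\Xi$ consist of the seed and all other coordinates. The hidden coordinates are independent standard normal variables, independent of $(\theta,\theta',\Xi)$.

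With $v_k=\theta'|j_k$, the log-likelihood ratio decomposes as
$$\Lambda:=\log(p_{\theta'}^t/p_\theta^t)=H+\Lambda_0,\qquad H=\sum_{k<L}a_{j_k}\sum_{s\in I_k}X_{s,v_k}\sim N(0,\sigma^2),$$
where $\Lambda_0$ is a function of $(\theta,\theta',\Xi)$.

*Step 3: the state cannot determine $H$.* Fix $\Xi$. On $I_k$, the filter is a machine as in Lemma A.2, driven by the hidden coordinates and started from $M_{t_{k+1}}$. Let $\mathcal T_k$ be its set of tracked strings. This set depends only on the seed and the non-hidden data through time $t_k$. Since $n_k\ge\sqrt t/2$, for all values of these variables
$$|\mathcal T_k|\le CB/\log t\le2^{r-3},$$
provided $c_1$ is small.

To bound $P(v_k\in\mathcal T_k)$, generate the data through time $t_k$ from the parameter $(\theta|i_k,1,1,\dots)$ instead of $\theta$. Gaussian laws with identity covariance have total variation distance at most half the distance between their means. By (13), the joint law therefore changes by at most $1/4$. Under the new law, given $\theta|i_k$, the string $v_k$ is independent of $\mathcal T_k$ and uniform on $2^{r-1}$ strings. Hence, under the original law,
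$$P(v_k\in\mathcal T_k)\le\tfrac14+\tfrac14=\tfrac12 .$$

Now condition on $(\theta,\theta',\Xi)$ and apply (12) to the partial sums of $H$ in time order. If $v_k\notin\mathcal T_k$, then $\lambda_{t_k}-\lambda_{t_{k+1}}\ge a_{j_k}^2n_k/32$ by the definition of tracking. Summing and taking expectations gives
$$E\operatorname{Var}(H\mid M_t,\theta,\theta',\Xi)\ge\sigma^2/64.\tag{15}$$

*Step 4: an accurate posterior determines $H$.* Let $\phi$ be the density of the part of $f_t$ that is absolutely continuous with respect to $\Pi$. Define
$$\operatorname{err}(\vartheta)=E_\zeta\int|\phi(\vartheta)\bar p_t-p_\vartheta^t|\,d\nu^t .$$
The accuracy assumption implies $\int\operatorname{err}\,d\Pi\le2\varepsilon$. Put $J=\phi(\theta)\bar p_t/p_\theta^t$ and $J'=\phi(\theta')\bar p_t/p_\theta^t$. The laws of $\theta$ and $\theta'$ average to $\Pi$, so
$$E|J-1|+E|J'-e^\Lambda|=E\operatorname{err}(\theta)+E\operatorname{err}(\theta')\le4\varepsilon .$$

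By (13), $\Lambda$ has law $N(-V/2,V)$ with $V\le1/4$. Define $\hat\Lambda=\log\{\phi(\theta')/\phi(\theta)\}=\log(J'/J)$, or zero if this is not a finite number. Markov's inequality and a Gaussian tail bound give an absolute constant $C_3$ such that, for small $\varepsilon$,
$$P(|\hat\Lambda-\Lambda|>C_3\varepsilon)\le10^{-8}.$$

Let $\hat H$ and $H^*$ be the projections of $\hat\Lambda-\Lambda_0$ and $H$ onto $[-100\sigma,100\sigma]$. Then
$$E(\hat H-H^*)^2\le C_3^2\varepsilon^2+4\cdot10^{-4}\sigma^2,\qquad E(H-H^*)^2\le\frac{EH^4}{(100\sigma)^2}=3\cdot10^{-4}\sigma^2 .$$
Thus $E(\hat H-H)^2\le2C_3^2\varepsilon^2+\sigma^2/128$. Since $\hat H$ is a function of $(M_t,\theta,\theta',\Xi)$, (15) forces $\sigma^2\le256C_3^2\varepsilon^2$. This contradicts (14) when $\Gamma>256C_3^2/c_2$. ∎

### B The sequence of pilot estimators

*Proof of Lemma 2.1.* We run tests between net points, as in Le Cam (1973) and Birgé (1983), from coarse to fine scales. The bounded test statistic is that of Suresh (2021).

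*Construction.* Fix $y_0\in N_0$. Level $j=1,\dots,k$ uses $m_j=2^{k+j-2}$ fresh observations from epoch $k-1$. This is possible because $\sum_jm_j\le2\cdot4^{k-1}$. The candidates at level $j$ are the points of $N_j\cap\mathcal B(y_{j-1},23\cdot2^{-j})$. There is at least one, and there are at most $23^DA$.

For candidates $u,v$ with $h(u,v)>10\cdot2^{-j}$, let $\psi=(p_u-p_v)/(p_u+p_v)$, with $0/0=0$. Let $\bar\psi$ be $\psi$ rounded toward zero to a multiple of $4^{-j}$. Say that $u$ *beats* $v$ if the sum of $\bar\psi$ over the $m_j$ observations is positive. Two candidates cannot beat each other.

Let $y_j$ be the first unbeaten candidate, or the first candidate if all are beaten. Set $z_k=y_k$. At any time the procedure holds one net point and at most $C$ counters, each of $C(k+1)$ bits. It evaluates the density only at the candidates.

*One test.* Suppose $h(\theta,u)\le2^{-j}$, and put
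$$\Delta=\int\frac{(p_u-p_v)^2}{p_u+p_v}\,d\nu\ge h(u,v)^2>100\cdot4^{-j}.$$
Then $E_u\psi=\Delta/2$, $E_u\psi^2\le\Delta$ and $|\psi|\le1$. Expanding $\sqrt{p_\theta}$ around $\sqrt{p_u}$ gives
$$|E_\theta\psi-E_u\psi|\le2\sqrt\Delta\,h(\theta,u)+h(\theta,u)^2\le0.21\Delta,\qquad E_\theta\psi^2\le\{\sqrt\Delta+h(\theta,u)\}^2\le1.21\Delta .$$
Hence $E_\theta\bar\psi\ge\Delta/4$ and $E_\theta\bar\psi^2\le1.21\Delta$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, we get $E_\theta e^{-\bar\psi/10}\le1-\Delta/100$. So $u$ fails to beat $v$ with probability at most
$$e^{-m_j\Delta/100}\le\exp(-2^{k-j}/4).$$

*All levels.* Call level $j$ *good* if $h(y_j,\theta)\le11\cdot2^{-j}$. Level zero is good. If level $j-1$ is good, then $[\theta]_j$ is a candidate at level $j$. If it wins all its tests, it is unbeaten and every unbeaten candidate lies within $10\cdot2^{-j}$ of it, so level $j$ is good. The first bad level therefore equals $j$ with probability at most $23^DA\exp(-2^{k-j}/4)$.

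Always $h(y_k,y_j)\le23\cdot2^{-j}$, so a good level $j$ implies $h(z_k,\theta)\le34\cdot2^{-j}$. For $0\le j\le k$, it follows that
$$P_\theta\{h(z_k,\theta)>34\cdot2^{-j}\}\le C\sum_{i=1}^{j}\exp(-2^{k-i}/4)\le C\exp(-2^{k-j}/4).$$
For $x\ge34$, choose $j\le k$ with $34\cdot2^{k-j}\le x<68\cdot2^{k-j}$. If $j\ge0$, this gives the bound $Ce^{-x/272}$. If $j<0$, the event in the lemma is empty because $h\le\sqrt2$. Increasing $C$ covers $x<34$. ∎
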